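\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\ord}{ord}

\title{Four Fixed Currents Determine a Bounded Measurable Anisotropic Conductivity in a Simply Connected Planar Domain from Internal Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a symmetric, uniformly elliptic conductivity tensor in a bounded simply connected planar Lipschitz domain from the interior values of finitely many potentials. We prove that four boundary currents, chosen in advance, determine every such tensor with bounded measurable entries. One may use the first four trigonometric currents, or four independent current patterns on any five disjoint electrodes. The recovery is H\"older stable with no a priori smoothness: the distance between the Dirichlet solution operators of two tensors is bounded by a power of the $L^2$ distance between their four potentials. For tensors bounded in $H^s$, with any $s>0$, this gives H\"older stability in $L^2$, and algebraic convergence rates for the mixed least-squares method without a source condition. For tensors that are smooth on the closed disc, three trigonometric currents suffice and two currents do not. The main tool is a second-order Taylor expansion of arbitrary solutions in terms of the four measured ones, valid for measurable coefficients.
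\end{abstract}

\section{Introduction}\label{sec:intro}

Muscle, nerve tissue and layered rock conduct better in some directions than in others, so their conductivity is a matrix. In groundwater hydrology and in several coupled-physics imaging methods, the potential can be observed inside the body. We ask how many experiments are needed to recover the matrix from such data, and how stable the recovery is, when nothing is known about its regularity. Let $\Omega\subset\R^2$ be a bounded simply connected Lipschitz domain with outward normal $\vec n$. For fixed $0<c_0<c_1$, let $\K$ be the set of measurable symmetric matrix fields $A$ with
\[
c_0|\xi|^2\le A(x)\xi\cdot\xi\le c_1|\xi|^2\quad\text{for all }\xi\in\R^2\text{ and a.e. }x\in\Omega .
\]
Given a current $g$ with mean zero on $\partial\Omega$, the potential $u_g(A)\in H^1(\Omega)$ is the solution with mean zero of
\begin{equation}\label{eqn:pde}
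\left\{\begin{aligned}
-\nabla\cdot(A\nabla u)&=0&&\text{in }\Omega,\\
\vec n\cdot A\nabla u&=g&&\text{on }\partial\Omega.
\end{aligned}\right.
\end{equation}
The inverse problem is to find $A$ from the potentials $u_i(A)=u_{g_i}(A)$ in $\Omega$, for currents $g_1,\dots,g_N$ that are fixed before $A$ is known.

For scalar conductivities there is a well developed stability theory \cite{Al,BCDPW}. For matrices, Bal and Uhlmann \cite{BU} obtained reconstruction formulas and stability estimates, under the condition that the gradients and certain combinations of the Hessians of the solutions are linearly independent. In the plane they verified this condition near a reference tensor of class $H^{5+\epsilon}$, with boundary data built from complex geometrical optics solutions for that tensor. Bal, Guo and Monard \cite{BGM} proved a similar result for four internal current densities. Runge approximation offers another way to enforce such conditions \cite{AC}. In all these constructions the boundary data depend on the coefficient, and the coefficient must be regular enough for derivatives of solutions to have point values. For measurable tensors, the full Dirichlet-to-Neumann map determines $A$ only up to a change of variables \cite{APL}.

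The numerical literature works with the whole set $\K$. Kohn and Lowe \cite{KL} introduced a mixed least-squares functional. Deckelnick and Hinze \cite{DH1,DH2} used H-convergence to analyze $L^2$ regularization. They proved convergence to the tensor of minimal norm that fits the data, with rates under a projected source condition. Cen, Jin, Li and Zhou \cite{CJLZ} discretized the mixed functional by neural networks. They also assume a source condition, and they name the lack of stability estimates as a main obstacle in the anisotropic case.

We remove this obstacle for problem \eqref{eqn:pde} in the plane. Let $G_Af\in H_0^1(\Omega)$ solve $-\nabla\cdot(A\nabla G_Af)=f$, and put
\[
d_G(A,B)=\|G_A-G_B\|_{L^2(\Omega)\to L^2(\Omega)} .
\]
This distance metrizes G-convergence on $\K$ \cite{Sp}, the natural topology for rough conductivities \cite{Ro}. Let $g_1,\dots,g_4$ be bounded, linearly independent currents whose linear combinations change sign at most four times. Our main result, Theorem \ref{thm:main}, is that for some $\theta>0$,
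\begin{equation}\label{eqn:intro}
d_G(A,B)\le c\max_{1\le i\le4}\|u_i(A)-u_i(B)\|_{L^2(\Omega)}^{\theta}\qquad\text{for all }A,B\in\K .
\end{equation}
The same currents work for every contrast $c_1/c_0$ and every microstructure. They may be supported on an arbitrarily short arc, and $A$ need not be known near the boundary. It follows that the four potentials determine $A$ in $\K$, with H\"older stability in $L^2$ on bounded subsets of $H^s$ (Theorem \ref{thm:coef}), and that the mixed least-squares method converges to the true tensor (Theorem \ref{thm:error}). The number four cannot be lowered by more than one. For smooth tensors on the disc the least number is exactly three (Theorem \ref{thm:three} and Proposition \ref{prop:two}). We know of no earlier uniqueness result in $\K$ from the potentials of finitely many boundary currents.

For measurable $A$ the Hessians used in \cite{BU} are not available. We replace them by three arguments. (i) By counting zeros of quasiregular mappings, we show that every solution has, at every point, a ``Taylor polynomial'' made of the measured potentials. The remainder decays faster, by a fixed power, than any nontrivial combination of them. (ii) An area estimate on a sphere of currents shows that the remainders can be summed over a grid. Hence tensors with almost the same data have almost the same solutions. (iii) Their Green functions are then almost proportional, and the boundary currents force the factor to be close to one.

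Several ingredients have precedents. The control of critical points by sign changes is due to Alessandrini and Magnanini \cite{AM}; see \cite{AN,Ja} for the first-order theory of pairs of solutions. Expansions in particular solutions go back to Bers \cite{Be}, for H\"older continuous coefficients. First-order expansions for rough coefficients appear in the work of Owhadi and Zhang \cite{OZ}, and in Savin's topological argument for the linearized Monge--Amp\`ere equation \cite{Sa}. Local approximations are glued as in the partition of unity method \cite{BM}.

Section \ref{sec:prelim} describes the currents and the mappings they generate. Section \ref{sec:stab} proves the stability estimates, Section \ref{sec:error} applies them to the reconstruction method, and Section \ref{sec:disc} discusses the number of currents. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ inner product and norm, using the Frobenius product for matrices. We identify $\R^2$ with $\mathbb C$. The open disc with center $x$ and radius $r$ is $D(x,r)$, and $\D=D(0,1)$. We set $|F|_{x,r}=\sup_{D(x,r)}|F|$, and $\xi^\perp$ is $\xi$ rotated by $\pi/2$. A weak solution of $\nabla\cdot(A\nabla u)=0$ is called $A$-harmonic. Unless stated otherwise, constants $c$ depend only on $\Omega,c_0,c_1$ and the currents, and exponents depend only on $\Omega,c_0,c_1$.

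\section{Boundary currents and quasiregular mappings}\label{sec:prelim}

\subsection{The currents}

We say that $g$ \emph{changes sign at most $2m$ times} if $\partial\Omega$ is the union of $2m$ consecutive arcs, possibly degenerate, on which $g\ge0$ and $g\le0$ alternately.

\begin{assumption}\label{ass:g}
The currents $g_1,\dots,g_4\in L^\infty(\partial\Omega)$ are linearly independent and have mean zero. Every $g$ in their span $T$ changes sign at most four times.
\end{assumption}

For $g\in T$, let $|g|$ be the Euclidean norm of its coefficient vector.

\begin{example}\label{ex:g}
{\rm (a)} Parametrize $\partial\Omega$ with constant speed by $t\in[0,2\pi)$, and take $\cos t$, $\sin t$, $\cos2t$, $\sin2t$.
{\rm (b)} Let $E_1,\dots,E_5$ be disjoint arcs of positive length, and let $T$ consist of the currents $\sum_kI_k\mathbf 1_{E_k}/|E_k|$ with $\sum_kI_k=0$. A cyclic sequence of five numbers has at most four sign changes.
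\end{example}

There is a bi-Lipschitz map of $\overline\Omega$ onto $\overline\D$ \cite{Tu}. The corresponding change of variables preserves symmetry and uniform ellipticity. It multiplies the currents by a weight bounded above and below by positive constants, so it preserves Assumption \ref{ass:g}. It changes $d_G$, and the $L^2$ norm modulo constants, by bounded factors. Thus, until the end of Section \ref{ssec:G}, we take $\Omega=\D$ and fix $K$ such that all eigenvalues of all conductivities lie in $[K^{-1},K]$. Assumption \ref{ass:g} is in force until the end of Section \ref{ssec:four}.

We use freely the maximum principle and the Caccioppoli, Harnack and interior H\"older estimates \cite[Chapter 8]{GT}, as well as the uniform boundedness of $G_A:L^s\to L^\infty$ for each $s>1$.

An \emph{$A$-map} is a function $F=u+iv\in H^1_{\rm loc}$ with $\nabla v=(A\nabla u)^\perp$. The $A$-maps form a real vector space containing the complex constants. On a disc, every $A$-harmonic function is the real part of an $A$-map. Let $F_g=u_g(A)+iv_g$, where $v_g$ has mean zero. Then $v_g$ is $(A/\det A)$-harmonic, and its tangential derivative on $\partial\D$ is $g$. By Meyers' theorem \cite{Me} there is $p\in(2,4)$ such that, with $q=p/2$,
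\begin{equation}\label{eqn:meyers}
\|F_g\|_{W^{1,p}(\D)}\le c|g|,\qquad \|G_Af\|_{W^{1,p}(\D)}\le c\|f\|_{L^q(\D)} .
\end{equation}
The same bounds hold in $C^{0,\kappa}(\overline\D)$, where $\kappa=1-2/p$.

\subsection{Valence and growth}

Every $A$-map is $K$-quasiregular, because $|\nabla u|^2+|\nabla v|^2\le(K+K^{-1})\det DF$. Constants count as quasiregular. We recall three standard facts \cite{Ah,AIM}.

\begin{itemize}
\item[(Q1)] A $K$-quasiregular map on $\D$ factors as $F=h\circ\chi$, where $h$ is holomorphic and $\chi$ is a $K$-quasiconformal self-map of $\D$ with $\chi(0)=0$. The maps $\chi^{\pm1}$ are H\"older continuous on $\overline\D$ with exponent $1/K$ and constant $16$.
\item[(Q2)] A locally bounded sequence of $K$-quasiregular maps has a subsequence along which both factors converge locally uniformly. The limit is $K$-quasiregular.
\item[(Q3)] If $F\not\equiv0$ and $F(x)=0$, there is $c_F>0$ with $\min_{|z-x|=\rho}|F(z)|\ge c_F|F|_{x,\rho}$ for all small $\rho$. This follows from the local quasisymmetry of $\chi$.
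\end{itemize}

Zeros and branch points of $F$ correspond to zeros of $h$ and $h'$, and are counted with multiplicity. By (Q1) and (Q2), Rouch\'e's theorem holds for zeros, and Hurwitz's theorem holds for zeros and for branch points. Let $\ord(F,x)$ be the multiplicity of $x$ as a zero, with $\ord(0,x)=\infty$. A map is \emph{$m$-valent} if it takes no value more than $m$ times; in particular it is not constant.

The bound on branch points in the next lemma is that of \cite{AM}. We include a short proof.

\begin{lemma}\label{lem:valence}
If a bounded current $g\ne0$ changes sign at most $2m$ times, then $F_g$ is $m$-valent and has at most $m-1$ branch points in $\D$.
\end{lemma}

\begin{proof}
Let $k$ be holomorphic in $\D$ and smooth on $\overline\D$, and suppose that $\operatorname{Im}k$ has at most $2m$ zeros on $\partial\D$. For all but finitely many real $t$, the curve $k(\partial\D)$ avoids $t$. It winds around $t$ at most $m$ times, since each turn meets the real axis twice. Letting $t\to0$, we see that $k$ has at most $m$ zeros in $\D$.

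Write $F_g=h\circ\chi$. The boundary function $\phi$ of $\operatorname{Im}h$ is continuous, nonconstant, and monotone on each of $2m$ arcs. It is a uniform limit of smooth functions $\phi_n$ whose derivatives have at most $2m$ zeros. Choose holomorphic $h_n\to h$ with $\operatorname{Im}h_n=\phi_n$ on $\partial\D$. The first paragraph applies to $h_n-w$ for every $w\in\mathbb C$, by Rolle's theorem. It also applies to $izh_n'(z)$, whose imaginary part on $\partial\D$ is $\phi_n'$. By Hurwitz's theorem, $h-w$ and $zh'$ have at most $m$ zeros.
\end{proof}

\begin{lemma}\label{lem:growth}
{\rm (i)} If $Q$ is $K$-quasiregular and $2$-valent on $D(x,2r)$ and $Q(x)=0$, then
\[
|Q|_{x,r}\le c(r/\rho)^{2K}|Q|_{x,\rho},\qquad 0<\rho\le r .
\]
Here $c$ depends only on $K$.

{\rm (ii)} If $g\in T$ and $D(x,2r)\subset\D$, then $|g|\le cr^{-6K}|F_g-F_g(x)|_{x,r}$.
\end{lemma}

\begin{proof}
By Cartwright's theorem \cite[Chapter 2]{Ha}, a $2$-valent holomorphic function $h=a_1z+a_2z^2+\cdots$ on $\D$ satisfies $|h(z)|\le c\max(|a_1|,|a_2|)(1-|z|)^{-4}$, with an absolute constant. By Cauchy's estimate, $|h|_{0,1-t}\le ct^{-4}s^{-2}|h|_{0,s}$ for $s,t\in(0,1)$. By (Q1),
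\[
\chi(D(0,s))\supset D(0,(s/16)^K),\qquad \chi(D(0,1-t))\subset D(0,1-(t/16)^K).
\]
Hence every $2$-valent $K$-quasiregular $Q$ on $\D$ with $Q(0)=0$ satisfies
\begin{equation}\label{eqn:cart}
|Q|_{0,1-t}\le ct^{-4K}s^{-2K}|Q|_{0,s}.
\end{equation}
This gives (i) by scaling.

The oscillation of $v_g$ on $\partial\D$ is a norm on $T$ that does not depend on $A$. By \eqref{eqn:meyers}, there is a fixed $R<1$ such that $F_g$ has oscillation at least $|g|/c$ on $D(0,R)$. The automorphism $M(z)=(z-x)/(1-\bar xz)$ satisfies $M(D(x,r))\supset D(0,r/2)$ and $M(D(0,R))\subset D(0,1-r/c)$. For $g\neq0$, apply \eqref{eqn:cart} to $F_g\circ M^{-1}-F_g(x)$, which is $2$-valent by Lemma \ref{lem:valence}. This proves (ii).
\end{proof}

Part (i), (Q2) and Hurwitz's theorem give the following compactness property.
\begin{itemize}
\item[(C)] Let $Q_n$ be $K$-quasiregular and $2$-valent on $D(0,2)$, with $Q_n(0)=0$ and $|Q_n|_{0,1}=1$. Then a subsequence converges locally uniformly in $\D$ to a $2$-valent $K$-quasiregular map.
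\end{itemize}

\section{Stability analysis}\label{sec:stab}

\subsection{Local approximation by the measured potentials}

Fix $A\in\K$, and let
\[
W=\{F_g+w:\ g\in T,\ w\in\mathbb C\}.
\]
This real vector space has dimension six, and its nonzero elements have at most two zeros. It will play the role of the complex polynomials of degree at most two.

\begin{lemma}\label{lem:taylor}
Let $F$ be an $A$-map on $D(x,2r)\subset\D$ with $F(x)=0$. There is $P\in W$ such that $\ord(F-P,x)\ge3$ and $|P|_{x,r}\le c|F|_{x,r}$.
\end{lemma}

\begin{proof}
We first show that the bound holds whenever $P\in W$, $P(x)=0$, and $F-P$ has at least three zeros in $D(x,r/2)$. Otherwise rescaling gives maps $P_n$ as in (C) and maps $F_n\to0$ on $\D$, such that $P_n-F_n$ is $K$-quasiregular with three zeros in $D(0,1/2)$. A subsequence of $P_n-F_n$ converges to a $2$-valent map. This contradicts Hurwitz's theorem.

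Evaluation at three distinct points $x,x',x''$ is an injective real linear map $W\to\mathbb C^3$, and is therefore bijective. So some $P\in W$ agrees with $F$ at these points. As $x',x''\to x$, these interpolants stay bounded by the first paragraph. By Hurwitz's theorem, any limit point has the required properties.
\end{proof}

For measurable $A$, the multiplicity of a zero does not determine the rate of vanishing, because different $A$-maps have different factors $\chi$. The next lemma shows that multiplicities still order the rates, with a uniform gap.

\begin{lemma}\label{lem:gap}
There is $\alpha\in(0,1]$, depending only on $K$, with the following property. Let $F,Q$ be $A$-maps on $D(x,2r)$. Assume that $\ord(F,x)\ge3$, that $Q$ is $2$-valent, and that $Q(x)=0$. Then
\[
\frac{|F|_{x,\rho}}{|Q|_{x,\rho}}\le c\Big(\frac\rho r\Big)^{\alpha}\frac{|F|_{x,r}}{|Q|_{x,r}},\qquad0<\rho\le r .
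\]
\end{lemma}

\begin{proof}
Take $x=0$ and put $R(\rho)=|F|_{0,\rho}/|Q|_{0,\rho}$.

\emph{Step 1: $R(\rho)\to0$ as $\rho\to0$.} In this step we use the equation only through the fact that all real linear combinations of $F$ and $Q$ are $K$-quasiregular. Let
\[
I=\{t\in\R:\ \ord(F+tQ,0)\ge3\}.
\]
This set contains $0$ and is closed, by Hurwitz's theorem. It is also bounded, because $Q+F/t\to Q$ as $|t|\to\infty$ and $\ord(Q,0)\le2$. Let $t_0=\max I$ and $F_0=F+t_0Q$.

Suppose that $|F_0|_{0,\rho_n}\ge a|Q|_{0,\rho_n}$ for some $a>0$ and some $\rho_n\to0$. Then $F_0\not\equiv0$. By (Q3), there is $t>0$ such that $t|Q|<|F_0|$ on $|z|=\rho_n$ for all large $n$. By Rouch\'e's theorem, $F_0+tQ$ has at least three zeros in each of the discs $D(0,\rho_n)$. Its zeros are isolated, so $t_0+t\in I$, a contradiction. Therefore $|F_0|_{0,\rho}=o(|Q|_{0,\rho})$.

If $t_0\ne0$, then (Q3) for $Q$ and Rouch\'e's theorem show that $F=F_0-t_0Q$ has the same multiplicity at $0$ as $Q$. This is false. Hence $t_0=0$ and $F=F_0$.

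\emph{Step 2: there is $\tau_0=\tau_0(K)\in(0,1/2)$ such that $R(\tau r)\le R(r)/2$ for some $\tau\in[\tau_0,1/2]$.} Otherwise, after rescaling, there are pairs $F_n,Q_n$ as in the lemma, for varying conductivities, such that
\[
r=1,\qquad |F_n|_{0,1}=|Q_n|_{0,1}=1,\qquad R_n>1/2\ \text{ on }[1/n,1/2].
\]
By (Q2) and (C), a subsequence converges in $\D$ to a pair $F,Q$. Here $Q$ is $2$-valent, $Q(0)=0$ and $\ord(F,0)\ge3$, and all real combinations of $F$ and $Q$ are $K$-quasiregular. The limit satisfies $R\ge1/2$ on $(0,1/2]$, contrary to Step 1.

\emph{Step 3.} Iterating Step 2 gives radii $r_0=r$ and $r_{k+1}\in[\tau_0r_k,r_k/2]$ with $R(r_k)\le2^{-k}R(r)$. If $r_{k+1}<\rho\le r_k$, then $R(\rho)\le cR(r_k)$ by Lemma \ref{lem:growth}(i), and $\rho/r>\tau_0^{k+1}$. The lemma follows with $\alpha=\log2/\log(1/\tau_0)$.
\end{proof}

We shall apply Lemma \ref{lem:gap} to a map $Q$ with a double zero. Let $S$ be the unit sphere of $\operatorname{span}(g_1,g_2,g_3)$, and let $x\in\D$. For $x'\ne x$, the two real linear conditions $F_g(x')=F_g(x)$ have a solution $g\in S$. Letting $x'\to x$ along a subsequence, we find $g_x\in S$ such that
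\[
Q_x=F_{g_x}-F_{g_x}(x)\quad\text{satisfies}\quad\ord(Q_x,x)=2 .
\]
For smooth $A$ one has $|Q_x|_{x,\rho}=O(\rho^2)$. For measurable $A$ this can fail at individual points, but it holds on average.

\begin{lemma}\label{lem:sum}
Let $x_j$ be distinct points of $\rho\mathbb Z^2$ with $D(x_j,16\rho)\subset\D$. Then $\sum_j|Q_{x_j}|_{x_j,8\rho}\le c$.
\end{lemma}

\begin{proof}
Put $h_j=|Q_{x_j}|_{x_j,8\rho}$ and $m_j=\max_{g\in S}|F_g-F_g(x_j)|_{x_j,8\rho}$, so that $0<h_j\le m_j$. By local boundedness and Poincar\'e's inequality,
\[
m_j^2\le c\sum_{i=1}^3\int_{D(x_j,16\rho)}|\nabla u_i(A)|^2 .
\]
The discs have bounded overlap, so $\sum_jm_j^2\le c$.

We claim that for some $a=a(K)\in(0,1)$, the map $F_g$ has a branch point in $D(x_j,8\rho)$ for every $g$ in the cap
\[
S_j=\{g\in S:\ |g-g_{x_j}|\le ah_j/m_j\}.
\]
For such $g$, the map $F_g-F_g(x_j)$ differs from $Q_{x_j}$ by at most $ah_j$ on that disc. If the claim failed for $a=1/n$ for all $n$, rescaling would give maps $Q_n$ as in (C), with a double zero at $0$, and $K$-quasiregular maps $\widetilde Q_n$ without branch points in $\D$, such that $|Q_n-\widetilde Q_n|_{0,1}\to0$. Along a subsequence both converge to a nonconstant map with a branch point at $0$. This contradicts Hurwitz's theorem for the branch points of $\widetilde Q_n$.

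Each $F_g$ with $g\in S$ has at most one branch point, by Lemma \ref{lem:valence}. Hence the caps $S_j$ have bounded overlap. They lie in a two-dimensional sphere and have area $\pi(ah_j/m_j)^2$, so $\sum_j(h_j/m_j)^2\le c$. The Cauchy--Schwarz inequality now gives $\sum_jh_j\le c$.
\end{proof}

These lemmas combine into the approximation result on which the rest of the analysis is based.

\begin{theorem}\label{thm:approx}
Let $u$ be $A$-harmonic in an open set $U\subset\D$, with $|u|\le1$. Let $0<8\rho\le r\le1$, and let $x_j$ be the points of $\rho\mathbb Z^2$ with $D(x_j,2r)\subset U$. There are $g^{(j)}\in T$ and $b_j\in\R$ such that, with $\beta=6K+1$,
\[
|g^{(j)}|\le cr^{-\beta},\qquad \sum_j\big|u-u_{g^{(j)}}(A)-b_j\big|_{x_j,8\rho}\le cr^{-\beta}\rho^\alpha .
\]
\end{theorem}

\begin{proof}
On $D(x_j,2r)$, let $F$ be the $A$-map with real part $u-u(x_j)$ and $F(x_j)=0$. The interior estimates give $|F|_{x_j,r}\le c$. Take $P=F_{g^{(j)}}-F_{g^{(j)}}(x_j)$ from Lemma \ref{lem:taylor}. Then $|P|_{x_j,r}\le c$, and Lemma \ref{lem:growth}(ii) bounds $g^{(j)}$. By Lemmas \ref{lem:gap} and \ref{lem:growth}(ii),
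\[
|F-P|_{x_j,8\rho}\le c\Big(\frac\rho r\Big)^\alpha\frac{|Q_{x_j}|_{x_j,8\rho}}{|Q_{x_j}|_{x_j,r}}\le cr^{-\beta}\rho^\alpha|Q_{x_j}|_{x_j,8\rho}.
\]
Take real parts and sum, using Lemma \ref{lem:sum}.
\end{proof}

\subsection{Stability estimate for the solution operator}\label{ssec:G}

Let $A,B\in\K$ and $\varepsilon\in(0,1)$ satisfy
\begin{equation}\label{eqn:eps}
\max_{1\le i\le4}\|u_i(A)-u_i(B)\|_{L^\infty(\D)}\le\varepsilon .
\end{equation}
For an open set $U$, write $U_t=\{x\in U:\operatorname{dist}(x,\partial U)>t\}$. We first show that the two equations have almost the same solutions.

\begin{lemma}\label{lem:transfer}
There are exponents $a,b>0$ with the following property. Let $u$ be $A$-harmonic in an open set $U\subset\D$, with $|u|\le1$, and let $0<t<1$. Then there is a $B$-harmonic function $u'$ in $U_t$ with
\[
\sup_{U_t}|u-u'|\le ct^{-b}\varepsilon^a .
\]
\end{lemma}

\begin{proof}
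Put $r=t/8$ and $\rho=\varepsilon^{1/(2+\alpha)}$, and let $E=r^{-\beta}\rho^\alpha$. We prove the bound $c(E^{1/2}/r)^{a'}$ for some $a'>0$. We may assume that $E$ is less than a small fixed constant, since otherwise $u'=0$ will do. In particular $8\rho\le r$.

Take $g^{(j)},b_j$ from Theorem \ref{thm:approx}, and define the $B$-harmonic functions and errors
\[
p_j=u_{g^{(j)}}(B)+b_j,\qquad e_j=|u-p_j|_{x_j,8\rho}.
\]
There are at most $c\rho^{-2}$ indices. Hence \eqref{eqn:eps} gives
\[
\sum_je_j\le cr^{-\beta}(\rho^\alpha+\varepsilon\rho^{-2})\le cE .
\]
Let $\phi_j$ be the bilinear nodal basis functions of the grid $\rho\mathbb Z^2$, and put $\tilde u=\sum_j\phi_jp_j$. On $U_{4r}$ we have $\sum_j\phi_j=1$ and $|\tilde u-u|\le cE\le1$.

Write $k\sim j$ if the supports of $\phi_k$ and $\phi_j$ overlap. Suppose that $\operatorname{supp}\phi_j$ meets $U_{4r}$. Then all neighbors of $x_j$ are among the chosen grid points, and
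\[
\tilde u-p_j=\sum_{k\sim j}\phi_k(p_k-p_j)\quad\text{on }\operatorname{supp}\phi_j .
\]
For $k\sim j$, the $B$-harmonic function $p_k-p_j$ is bounded by $e_k+e_j$ on $D(x_j,4\rho)$. Caccioppoli's inequality, which is scale invariant in the plane, yields
\begin{equation}\label{eqn:local}
\|\nabla(\tilde u-p_j)\|_{L^2(\operatorname{supp}\phi_j)}\le c\sum_{k\sim j}e_k .
\end{equation}

Let $u'$ be $B$-harmonic in $U_{4r}$ with $\varphi=\tilde u-u'\in H_0^1(U_{4r})$, and extend $\varphi$ by zero. The maximum principle gives $|u'|\le2$ and $|\varphi|\le4$. Each $p_j$ is $B$-harmonic, so \eqref{eqn:local} implies
\[
(B\nabla\varphi,\nabla\varphi)=(B\nabla\tilde u,\nabla\varphi)=\sum_j\big(B\nabla(\tilde u-p_j),\nabla(\phi_j\varphi)\big)\le cE(1+\|\nabla\varphi\|).
\]
Thus $\|\nabla\varphi\|\le cE^{1/2}$, and Poincar\'e's inequality on $\D$ gives $\|u-u'\|_{L^2(U_{4r})}\le cE^{1/2}$. For $x\in U_t$, both $u$ and $u'$ are bounded solutions in $D(x,4r)\subset U_{4r}$. Interpolating between their interior H\"older bounds and the $L^2$ bound gives $|u(x)-u'(x)|\le c(E^{1/2}/r)^{a'}$.
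\end{proof}

We can now prove the main result. Put $\Delta(A,B)=\max_{1\le i\le4}\|u_i(A)-u_i(B)\|$.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^2$ be a bounded simply connected Lipschitz domain, and let Assumption \ref{ass:g} hold. There are $\theta\in(0,1]$, depending only on $\Omega,c_0,c_1$, and $c$, depending also on the currents, such that
\[
d_G(A,B)\le c\,\Delta(A,B)^\theta\qquad\text{for all }A,B\in\K .
\]
\end{theorem}

\begin{proof}
We work on $\D$. Call a quantity \emph{small} if it is bounded by $c$ times a positive power of $\varepsilon$. We use two elementary rules.
\begin{itemize}
\item A function that is bounded in $C^{0,\kappa}(\overline\D)$ and small in $L^2$ is small in $L^\infty$.
\item If $Y$ is small and $X\le cs^{a_1}+s^{-b_1}Y$ for all $s\in(0,1/4)$, where $a_1,b_1>0$, then $X$ is small.
\end{itemize}
By \eqref{eqn:meyers} and the same interpolation as in the first rule, the left side of \eqref{eqn:eps} is at most $c\Delta(A,B)^{\kappa/(1+\kappa)}$. Since $d_G$ is bounded, it suffices to show that \eqref{eqn:eps} makes $d_G(A,B)$ small. With $a,b$ from Lemma \ref{lem:transfer}, put $r=\varepsilon^{a/(1+b)}$. We may assume that $r<1/20$. Let $\Gamma_A,\Gamma_B$ be the Green functions, and let $\Sigma_t=\{1-t<|x|<1\}$.

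\emph{Step 1: the Green functions are almost proportional.} We claim that for every $y\in\D$ there is $\lambda\in\R$ with
\begin{equation}\label{eqn:prop}
|G_Af(y)-\lambda G_Bf(y)|\le cr^{\kappa/4}\qquad\text{whenever }\|f\|\le1 .
\end{equation}
If $y\in\Sigma_{10r}$, this holds with $\lambda=0$, by \eqref{eqn:meyers}. Otherwise let $u=G_A(\mathbf 1_{D(y,r)}/(\pi r^2))$ and $L=r^{-\kappa/4}$. The bound $G_A:L^s\to L^\infty$ with $s$ close to $1$, and the energy identity, give
\[
\|u\|_{L^\infty}+\|\nabla u\|\le cL .
\]
Apply Lemma \ref{lem:transfer} with $U=\D\setminus\overline{D(y,r)}$ and $t=r$. We obtain a $B$-harmonic function $u'$ on $D(0,1-r)\setminus\overline{D(y,2r)}$ with $|u-u'|\le cLr$.

Choose cutoff functions $\zeta,\zeta_1,\zeta_2$, with values in $[0,1]$ and gradients bounded by $c/r$, such that:
\begin{itemize}
\item $\zeta=0$ on $D(y,3r)\cup\Sigma_{2r}$, and $\zeta=1$ outside $D(y,4r)\cup\Sigma_{3r}$;
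\item $\zeta_1=1$ on $D(y,4r)$, and $\zeta_1=0$ outside $D(y,5r)$;
\item $\zeta_2=1$ on $\Sigma_{3r}$, and $\zeta_2=0$ outside $\Sigma_{4r}$.
\end{itemize}
Then $w=\zeta u'$ belongs to $H_0^1(\D)$, and $\|w-u\|\le cLr^{1/2}$. Recall that
\begin{equation}\label{eqn:layer}
\|\psi\|_{L^2(\Sigma_t)}\le ct\|\nabla\psi\|_{L^2(\Sigma_t)},\qquad\psi\in H_0^1(\D),\quad t\le1/2 .
\end{equation}
By Caccioppoli's inequality, and by \eqref{eqn:layer} for $u$,
\[
\|\nabla w\|_{L^2(D(y,5r))}\le cL,\qquad
\|\nabla w\|_{L^2(\Sigma_{4r})}\le cr^{-1}\|u'\|_{L^2(\Sigma_{5r}\setminus\Sigma_r)}\le cL .
\]
Let $\varphi=G_Bf$. By \eqref{eqn:meyers}, H\"older's inequality and \eqref{eqn:layer},
\[
\|\nabla(\zeta_1(\varphi-\varphi(y)))\|\le cr^\kappa,\qquad\|\nabla(\zeta_2\varphi)\|\le cr^{\kappa/2}.
\]
The function $(1-\zeta_1-\zeta_2)\varphi$ is an admissible test function for $u'$, and $w=u'$ on its support. Set $\lambda=(B\nabla w,\nabla\zeta_1)$, which does not depend on $f$. Then
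\[
(w,f)=(B\nabla w,\nabla\varphi)=\big(B\nabla w,\nabla((\zeta_1+\zeta_2)\varphi)\big)=\lambda\varphi(y)+O(Lr^{\kappa/2}).
\]
On the other hand, $(w,f)=(u,f)+O(Lr^{1/2})$. Moreover $(u,f)$ is the mean of $G_Af$ over $D(y,r)$, so it equals $G_Af(y)+O(r^\kappa)$. This proves \eqref{eqn:prop}.

\emph{Step 2: the factor is almost constant.} We use the standard lower bound
\begin{equation}\label{eqn:lower}
\Gamma_B(x,y)\ge c^{-1}(1-|y|)^{b'},\qquad|x|<1/2,\quad y\in\D,
\end{equation}
with $b'=b'(K)$. To see it, note that $(G_Bf,f)\ge K^{-1}(G_If,f)$ for $f=\mathbf 1_{D(0,3/4)}$. The weak Harnack inequality in each variable then bounds $\Gamma_B$ from below on $D(0,3/4)^2$, and a Harnack chain gives \eqref{eqn:lower}.

Let $\lambda(y)$ minimize $\|\Gamma_A(\cdot,y)-\lambda\Gamma_B(\cdot,y)\|$. This is a measurable function of $y$. By duality, \eqref{eqn:prop} says that the minimum is small, uniformly in $y$. Both Green functions are symmetric, so $(\lambda(x)-\lambda(y))\Gamma_B(x,y)$ is small in $L^2(\D\times\D)$. By Fubini's theorem there is $x_0\in D(0,1/2)$ such that, with $\lambda_0=\lambda(x_0)$, the number
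\[
Y=\|(\lambda_0-\lambda)\Gamma_B(x_0,\cdot)\|
\]
is small. By \eqref{eqn:lower},
\[
|\lambda_0|\le\frac{\|\Gamma_A(\cdot,x_0)\|}{\|\Gamma_B(\cdot,x_0)\|}\le c,\qquad
\|\lambda-\lambda_0\|_{L^2(D(0,1-s))}\le cs^{-b'}Y .
\]
For $\|f\|\le1$, the functions $G_Af$ and $G_Bf$ are uniformly bounded. Splitting $\D$ into $D(0,1-s)$ and $\Sigma_s$ gives
\[
\|G_Af-\lambda_0G_Bf\|\le c(r^{\kappa/4}+s^{-b'}Y+s^{1/2}).
\]
Hence
\begin{equation}\label{eqn:lambda0}
\|G_A-\lambda_0G_B\|_{L^2\to L^2}\ \text{ is small.}
\end{equation}

\emph{Step 3: the factor is almost one.} Define
\[
\mu_A=A\nabla u_1(A)\cdot\nabla u_1(A),\qquad h_A=u_1(A)^2+2G_A\mu_A,
\]
and define $\mu_B,h_B$ in the same way. By \eqref{eqn:meyers}, $\mu_A$ and $\mu_B$ are bounded in $L^q$, and $h_A$ and $h_B$ are bounded in $C^{0,\kappa}(\overline\D)$. The function $h_A$ is $A$-harmonic, $h_B$ is $B$-harmonic, and $|h_A-h_B|\le c\varepsilon$ on $\partial\D$. Thus $|h_A-h_B|\le c(\varepsilon+s^\kappa)$ on $\overline{\Sigma_{2s}}$.

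Lemma \ref{lem:transfer} gives a $B$-harmonic function $h'$ on $D(0,1-s)$ with $|h'-h_A|\le cs^{-b}\varepsilon^a$. The maximum principle for $h'-h_B$ on $D(0,1-2s)$ yields
\[
\|h_A-h_B\|_{L^\infty}\le c(\varepsilon+s^\kappa+s^{-b}\varepsilon^a).
\]
So $h_A-h_B$ is small in $L^\infty$, and therefore so is $G_A\mu_A-G_B\mu_B$.

Write $\mu_A$ as $\min(\mu_A,1/s)$ plus a remainder. The remainder has $L^1$ norm at most $cs^{q-1}$, and $G_A,G_B$ are bounded from $L^1$ to $L^2$ by duality. Hence \eqref{eqn:lambda0} shows that $(G_A-\lambda_0G_B)\mu_A$ is small in $L^2$. Put $\mu=\lambda_0\mu_A-\mu_B$ and $z=G_B\mu$. We conclude that $z$ is small in $L^2$, and hence in $L^\infty$. Then $(B\nabla z,\nabla z)=\int_\D z\mu$ is small too.

Test the equation for $z$ with $\min(1,(1-|x|)/s)$. This gives
\[
\Big|\int_\D\mu\Big|\le cs^{-1/2}\|\nabla z\|+cs^{1-1/q},
\]
so $\lambda_0\int_\D\mu_A-\int_\D\mu_B$ is small. By \eqref{eqn:pde},
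\[
\int_\D\mu_A=\int_{\partial\D}g_1u_1(A),\qquad\int_\D\mu_B=\int_{\partial\D}g_1u_1(B).
\]
These numbers differ by at most $c\varepsilon$. They are at least $1/c$, as one sees by testing \eqref{eqn:pde} with a fixed function not orthogonal to $g_1$ on $\partial\D$. Therefore $|\lambda_0-1|$ is small, and \eqref{eqn:lambda0} completes the proof.
\end{proof}

\subsection{Stability estimate for the conductivity}

We return to a general domain $\Omega$. The next lemma quantifies the classical fact that a G-limit is bounded above by the weak limit, which also underlies the convergence proofs in \cite{DH1,DH2}. Let $\mathcal Q_\ell$ be the set of squares of the grid $\ell\mathbb Z^2$ that are contained in $\Omega$. Let $A_Q$ be the mean of $A$ over $Q$, and put
\[
\omega_A(\ell)^2=\sum_{Q\in\mathcal Q_\ell}\int_Q|A-A_Q|^2 .
\]
Then $\omega_A(\ell)\to0$ as $\ell\to0$ for every $A\in\K$, and $\omega_A(\ell)\le c\ell^s\|A\|_{H^s(\Omega)}$ for $0<s<1$.

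\begin{lemma}\label{lem:onesided}
For all $A,B\in\K$ and $0<\ell<1/4$,
\[
(A,A-B)\le c\big(\ell+\omega_A(\ell)+\ell^{-4}d_G(A,B)\big).
\]
\end{lemma}

\begin{proof}
Let $A_\ell=A_Q$ on each $Q\in\mathcal Q_\ell$, and $A_\ell=0$ elsewhere. Let $k$ be a smooth real function, compactly supported in the union of the open squares, with $|\nabla k|\le c$ and $|D^2k|\le c\ell^{-2}$. Then $f=-\nabla\cdot(A_\ell\nabla k)$ satisfies $\|f\|\le c\ell^{-2}$. The function $e=k-G_Af$ solves $\nabla\cdot(A\nabla e)=\nabla\cdot((A-A_\ell)\nabla k)$, so $\|\nabla e\|\le c\,\omega_A(\ell)$. By the Dirichlet principle,
\begin{align*}
(B\nabla k,\nabla k)&\ge2(f,k)-(f,G_Bf)\\
&\ge2(f,k)-(f,G_Af)-d_G(A,B)\|f\|^2\\
&=(A\nabla k,\nabla k)-(A\nabla e,\nabla e)-d_G(A,B)\|f\|^2 .
\end{align*}
Thus
\begin{equation}\label{eqn:k}
((A-B)\nabla k,\nabla k)\le c\big(\omega_A(\ell)^2+\ell^{-4}d_G(A,B)\big).
\end{equation}

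Write $A_Q=\sum_{n=1}^2\xi_{Q,n}\xi_{Q,n}^\top$. Choose $m_Q\in C_c^\infty(Q)$ equal to $1$ at distance at least $\ell^2$ from $\partial Q$, with $|D^jm_Q|\le c\ell^{-2j}$ for $j\le2$. Apply \eqref{eqn:k} to the real and imaginary parts of
\[
\sum_Q\ell^2m_Q(x)\exp(i\,\xi_{Q,n}\cdot x/\ell^2),\qquad n=1,2 .
\]
On $Q$, the four matrices $\nabla k\nabla k^\top$ add up to $m_Q^2A_Q+2\ell^4\nabla m_Q\nabla m_Q^\top$. This field differs from $A$ by at most $c(\ell+\omega_A(\ell))$ in $L^1(\Omega)$. Adding the four inequalities proves the lemma.
\end{proof}

\begin{theorem}\label{thm:coef}
Under the hypotheses of Theorem \ref{thm:main}, let $A,B\in\K$.

{\rm (i)} If $u_i(A)=u_i(B)$ in $\Omega$ for $i=1,\dots,4$, then $A=B$ almost everywhere.

{\rm (ii)} If $\|A\|_{H^s(\Omega)}\le M$ for some $s\in(0,1)$, then, with $c$ depending also on $M$ and $s$,
\begin{equation}\label{eqn:vsc}
\|A-B\|^2\le\|B\|^2-\|A\|^2+c\,\Delta(A,B)^{\theta s/(4+s)} .
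\end{equation}
If also $\|B\|_{H^s(\Omega)}\le M$, then $\|A-B\|\le c\,\Delta(A,B)^{\theta s/(8+2s)}$.
\end{theorem}

\begin{proof}
In (i), $d_G(A,B)=0$ by Theorem \ref{thm:main}. Letting $\ell\to0$ in Lemma \ref{lem:onesided} gives $(A,A-B)\le0$. Likewise $(B,B-A)\le0$, and the sum is $\|A-B\|^2$. For (ii), take $\ell$ proportional to $d_G(A,B)^{1/(4+s)}$, and use Theorem \ref{thm:main} and the identity
\begin{equation}\label{eqn:identity}
\|A-B\|^2=\|B\|^2-\|A\|^2+2(A,A-B).
\end{equation}
The last assertion follows by adding \eqref{eqn:vsc} to the same inequality with $A$ and $B$ exchanged.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} is false with $\|A-B\|$ in place of $d_G(A,B)$. The potentials of finer and finer laminates converge in $L^2$ to those of the homogenized tensor, while the laminates do not converge in $L^2$. With $s<1/2$, Theorem \ref{thm:coef}(ii) covers all tensors of bounded variation. Inequality \eqref{eqn:vsc} is a variational source condition of the type introduced in \cite{HKPS}, and it requires no regularity of $B$.
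\end{remark}

\section{Error analysis}\label{sec:error}

Let $A^\dag\in\K$ be the true tensor, and let $\sigma_i^\dag=A^\dag\nabla u_i(A^\dag)$. Assume that the data $z_i^\delta\in H^1(\Omega)$ satisfy $\|\nabla(z_i^\delta-u_i(A^\dag))\|\le\delta$. With fixed weights $\gamma_\sigma,\gamma_b>0$, the mixed least-squares loss of \cite{KL,CJLZ} is
\begin{align*}
J_\gamma(B,\sigma)&=\mathcal R(B,\sigma)+\gamma\|B\|^2,\\
\mathcal R(B,\sigma)&=\sum_{i=1}^N\Big(\|\sigma_i-B\nabla z_i^\delta\|^2+\gamma_\sigma\|\nabla\cdot\sigma_i\|^2+\gamma_b\|\vec n\cdot\sigma_i-g_i\|_{L^2(\partial\Omega)}^2\Big).
\end{align*}
Let $\eta\in(0,1]$ with $\eta\ge\delta$. We take $\gamma=\eta$ and consider any $B\in\K$ and $\sigma$ such that
\begin{equation}\label{eqn:near}
J_\eta(B,\sigma)\le J_\eta(A^\dag,\sigma^\dag)+\eta^2 .
\end{equation}
The tolerance $\eta^2$ accounts for the approximation, quadrature and optimization errors of a discretization by neural networks or finite elements. We do not estimate the cost of reaching it. In this section, constants may also depend on $\gamma_\sigma$ and $\gamma_b$.

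\subsection{Error estimate with four currents}\label{ssec:four}

\begin{theorem}\label{thm:error}
Let $N=4$, and let Assumption \ref{ass:g} and \eqref{eqn:near} hold. Then $d_G(A^\dag,B)\le c\eta^{\theta/2}$, and $\|B-A^\dag\|\to0$ as $\eta\to0$. If $A^\dag\in H^s(\Omega)$ for some $s\in(0,1)$, then
\[
\|B-A^\dag\|\le c\,\eta^{\theta s/(16+4s)},
\]
where $c$ depends also on $s$ and $\|A^\dag\|_{H^s(\Omega)}$.
\end{theorem}

\begin{proof}
Write $\mathcal R=\mathcal R(B,\sigma)$. Since $\mathcal R(A^\dag,\sigma^\dag)\le c\delta^2$, condition \eqref{eqn:near} gives
\begin{equation}\label{eqn:R}
\mathcal R+\eta(\|B\|^2-\|A^\dag\|^2)\le c\eta^2 .
\end{equation}
For $\varphi\in H^1(\Omega)$, integration by parts gives
\[
(B\nabla(u_i(B)-z_i^\delta),\nabla\varphi)=\int_{\partial\Omega}(g_i-\vec n\cdot\sigma_i)\varphi+(\nabla\cdot\sigma_i,\varphi)+(\sigma_i-B\nabla z_i^\delta,\nabla\varphi).
\]
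Take for $\varphi$ the function $u_i(B)-z_i^\delta$ minus its mean. The Poincar\'e and trace inequalities yield
\begin{equation}\label{eqn:res}
\|\nabla(u_i(B)-u_i(A^\dag))\|\le c(\mathcal R^{1/2}+\delta).
\end{equation}
By \eqref{eqn:R}, $\mathcal R\le c\eta$ and $\|B\|^2-\|A^\dag\|^2\le c\eta$. Hence $\Delta(A^\dag,B)\le c\eta^{1/2}$, and Theorem \ref{thm:main} bounds $d_G$. Convergence in $L^2$ follows from \eqref{eqn:identity} and Lemma \ref{lem:onesided}, on letting first $\eta\to0$ and then $\ell\to0$. The rate follows from \eqref{eqn:vsc}.
\end{proof}

\subsection{Error estimate with three currents}

If the true tensor is smooth, one current can be dropped and the rate improves. The reason is that the source condition, taken with three potentials, is the linearized isometric embedding equation for the surface $(u_1,u_2,u_3)$. We show that this surface has negative curvature up to the boundary. The equation then reduces to a hyperbolic system in the classical way; see \cite{HH}. We write $\xi\odot\xi'$ for the symmetric tensor product.

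\begin{theorem}\label{thm:three}
Let $\Omega=\D$, $N=3$ and $(g_1,g_2,g_3)=(\cos t,\sin t,\cos2t)$. Let $A^\dag\in\K\cap C^\infty(\overline\D)$, and write $u_i=u_i(A^\dag)$. For every symmetric matrix field $M\in C^\infty(\overline\D)$ there are $\psi_1,\psi_2,\psi_3\in H^1(\D)$ with
\begin{equation}\label{eqn:source}
M=\sum_{i=1}^3\nabla u_i\odot\nabla\psi_i .
\end{equation}
Consequently, $A^\dag$ is the only element of $\K$ with these three potentials, and \eqref{eqn:near} implies $\|B-A^\dag\|\le c\eta^{1/2}$, where $c$ depends also on $A^\dag$.
\end{theorem}

\begin{proof}
\emph{Step 1: orders of vanishing.} Let $0\ne g\in\operatorname{span}(g_1,g_2,g_3)$ and $x_0\in\overline\D$. The map $F_g$ is smooth on $\overline\D$, and $F_g-F_g(x_0)$ vanishes at $x_0$ to a finite order $k$. In the interior this follows from Lemma \ref{lem:growth}(i). On the boundary it holds because $g$ is a nonzero trigonometric polynomial. The leading Taylor term is an $A^\dag(x_0)$-map. It therefore equals $z^k$ after invertible real linear changes of variables in the domain and the target.

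If $x_0\in\D$, Lemma \ref{lem:valence} gives $k\le2$, and $k=1$ when $g\in\operatorname{span}(g_1,g_2)$. The same holds on $\partial\D$. Indeed, suppose that $x_0\in\partial\D$ and $k\ge3$. Then $g$ has a multiple zero at $x_0$, so it has at most three distinct zeros and changes sign only twice. By Lemma \ref{lem:valence}, $F_g$ is injective in $\D$. But $z^k$ is not injective on an open half-plane, and Hurwitz's theorem, applied to the rescalings of $F_g$ at $x_0$, gives a contradiction. Finally, if $g\in\operatorname{span}(g_1,g_2)$ vanishes at $x_0\in\partial\D$, then $v_g$ has a global extremum there. Hopf's lemma gives $k=1$.

\emph{Step 2: characteristic directions.} By Step 1, $\nabla u_1$ and $\nabla u_2$ are independent on $\overline\D$. Extend the $u_i$ smoothly to a slightly larger disc. Let $\widetilde\nabla$ be the flat connection for which $du_1$ and $du_2$ are parallel, and let $H=\widetilde\nabla du_3$.

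At each $x_0\in\overline\D$, some combination $u_3-a_1u_1-a_2u_2$ has a critical point, and its Hessian there is $H(x_0)$. This matrix is nonzero by Step 1, and it is orthogonal to $A^\dag(x_0)$ by the equation. So $H$ is indefinite on a disc slightly larger than $\D$. As that disc is simply connected, it carries smooth independent vector fields $X_1,X_2$ with
\[
H(X_1,X_1)=H(X_2,X_2)=0,\qquad H(X_1,X_2)\ne0 .
\]

The fields have no zeros. By the Poincar\'e--Bendixson theorem, no complete orbit of $X_n$ stays in a compact subset of the disc. Under this condition, the equation $X_nh=f$ has a smooth solution on any closed subdisc, for every smooth $f$ \cite[Theorem 6.4.1]{DuH}. Take $f=-\nabla\cdot X_n$. Then $e^hX_n$ is divergence free, and its stream function $\tau_n$ satisfies $X_n\tau_n=0$ and $\nabla\tau_n\ne0$. Thus $X_1\tau_2$ and $X_2\tau_1$ do not vanish. With suitable signs, $\tau=\pm\tau_1\pm\tau_2$ satisfies $X_1\tau>0$ and $X_2\tau>0$ on $\overline\D$.

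\emph{Step 3: solution of \eqref{eqn:source}.} Regard $M$ as a bilinear form. In terms of $\psi_3$ and the one-form $w=\sum_i\psi_i\,du_i$, equation \eqref{eqn:source} reads
\[
\operatorname{sym}\widetilde\nabla w-\psi_3H=M .
\]
With $w_n=w(X_n)$, its diagonal components are
\[
X_nw_n-w(\widetilde\nabla_{X_n}X_n)=M(X_n,X_n),\qquad n=1,2 .
\]
Substituting $w_n=e^{\nu\tau}\phi_n$ gives a system
\[
X_n\phi_n+\nu(X_n\tau)\phi_n+b_{n1}\phi_1+b_{n2}\phi_2=f_n,\qquad n=1,2,
\]
with smooth $f_n$ and with smooth $b_{nm}$ independent of $\nu$. Extend all coefficients and data from $\overline\D$ to a torus, keeping the extensions of the functions $X_n\tau$ positive. For large $\nu$, integration by parts shows that the operator $\mathcal L$ on the left satisfies $(\mathcal L\phi,\phi)_{H^2}\ge\|\phi\|_{H^2}^2$ for smooth $\phi$. Fourier--Galerkin approximation then yields a solution in $H^2$. The $(X_1,X_2)$ component determines $\psi_3\in H^1(\D)$, and $w-\psi_3\,du_3$ determines $\psi_1,\psi_2\in H^1(\D)$.

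\emph{Step 4: consequences.} For any $B\in\K$, \eqref{eqn:source} and \eqref{eqn:pde} give
\[
(A^\dag-B,M)=\sum_{i=1}^3((A^\dag-B)\nabla u_i,\nabla\psi_i)=\sum_{i=1}^3(B\nabla(u_i(B)-u_i),\nabla\psi_i).
\]
Since $M$ is arbitrary, this proves uniqueness. Now take $M=A^\dag$. The estimates \eqref{eqn:R} and \eqref{eqn:res} hold for any $N$. With \eqref{eqn:identity}, they give
\[
\|B-A^\dag\|^2\le c\eta-\eta^{-1}\mathcal R+c\mathcal R^{1/2}\le c\eta .\qedhere
\]
\end{proof}

\section{The number of currents and discussions}\label{sec:disc}

The following observation uses the classical Airy stress function. It shows that the number three in Theorem \ref{thm:three} is optimal.

\begin{proposition}\label{prop:two}
Let $A\in\K$ be smooth, with eigenvalues in $(c_0,c_1)$, and let $g_1,g_2$ be any two currents. There is a smooth $B\in\K$ such that $B\ne A$, $B=A$ near $\partial\Omega$, and $u_i(B)=u_i(A)$ for $i=1,2$.
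\end{proposition}

\begin{proof}
Write $u_i=u_i(A)$. It suffices to find a nonzero symmetric field $E\in C_c^\infty(\Omega)$ with $\nabla\cdot(E\nabla u_i)=0$ for $i=1,2$, and to take $B=A+tE$ with small $t\neq0$.

Suppose that $\nabla u_1$ and $\nabla u_2$ are independent at some point, and use $(u_1,u_2)$ as coordinates near it. For a bump function $\phi$, the cofactor matrix of $D^2\phi$ is symmetric and has divergence-free columns. Let $E$ be its pull-back as a conductivity.

Otherwise the gradients are parallel everywhere. On some disc there is then a smooth unit field $\xi$ orthogonal to both, and we take $E=\phi\,\xi\xi^\top$.
\end{proof}

The proof is unchanged in the presence of smooth interior sources. It therefore applies to those planar experiments of \cite{CJLZ} in which $u_3=-u_1$ and $u_4=-u_2$. There the data alone do not determine the tensor. The currents of Example \ref{ex:g} guarantee identifiability with the same number of measurements.

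Three questions remain open. First, the least number of fixed currents that determine every element of $\K$ is three or four, and we have not decided which. Second, the exponent $\theta$ comes from the compactness argument in Lemma \ref{lem:gap}, so it is not explicit. Third, the proof of \eqref{eqn:intro} relies on planar topology, and it gives no information on multiply connected domains or in higher dimensions.

\begin{thebibliography}{99}

\bibitem{Ah} L.~V. Ahlfors. \emph{Lectures on Quasiconformal Mappings}. 2nd ed., AMS, 2006.

\bibitem{AC} G.~S. Alberti and Y.~Capdeboscq. Combining the Runge approximation and the Whitney embedding theorem in hybrid imaging. arXiv:1904.02081.

\bibitem{Al} G.~Alessandrini. An identification problem for an elliptic equation in two variables. \emph{Ann. Mat. Pura Appl.}, 145:265--295, 1986.

\bibitem{AM} G.~Alessandrini and R.~Magnanini. Elliptic equations in divergence form, geometric critical points of solutions, and Stekloff eigenfunctions. \emph{SIAM J. Math. Anal.}, 25:1259--1268, 1994.

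\bibitem{AN} G.~Alessandrini and V.~Nesi. Univalent $\sigma$-harmonic mappings. \emph{Arch. Ration. Mech. Anal.}, 158:155--171, 2001.

\bibitem{AIM} K.~Astala, T.~Iwaniec, and G.~Martin. \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}. Princeton University Press, 2009.

\bibitem{APL} K.~Astala, L.~P\"aiv\"arinta, and M.~Lassas. Calder\'on's inverse problem for anisotropic conductivity in the plane. \emph{Comm. Partial Differential Equations}, 30:207--224, 2005.

\bibitem{BM} I.~Babu\v{s}ka and J.~M. Melenk. The partition of unity method. \emph{Internat. J. Numer. Methods Engrg.}, 40:727--758, 1997.

\bibitem{BGM} G.~Bal, C.~Guo, and F.~Monard. Imaging of anisotropic conductivities from current densities in two dimensions. \emph{SIAM J. Imaging Sci.}, 7:2538--2557, 2014.

\bibitem{BU} G.~Bal and G.~Uhlmann. Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions. \emph{Comm. Pure Appl. Math.}, 66:1629--1652, 2013.

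\bibitem{Be} L.~Bers. \emph{Theory of Pseudo-Analytic Functions}. New York University, 1953.

\bibitem{BCDPW} A.~Bonito, A.~Cohen, R.~DeVore, G.~Petrova, and G.~Welper. Diffusion coefficients estimation for elliptic partial differential equations. \emph{SIAM J. Math. Anal.}, 49:1570--1592, 2017.

\bibitem{CJLZ} S.~Cen, B.~Jin, X.~Li, and Z.~Zhou. Imaging anisotropic conductivity from internal measurements with mixed least-squares deep neural networks. arXiv:2412.00527, 2024.

\bibitem{DH1} K.~Deckelnick and M.~Hinze. Identification of matrix parameters in elliptic PDEs. \emph{Control Cybernet.}, 40:957--969, 2011.

\bibitem{DH2} K.~Deckelnick and M.~Hinze. Convergence and error analysis of a numerical method for the identification of matrix parameters in elliptic PDEs. \emph{Inverse Problems}, 28:115015, 2012.

\bibitem{DuH} J.~J. Duistermaat and L.~H\"ormander. Fourier integral operators. II. \emph{Acta Math.}, 128:183--269, 1972.

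\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem{HH} Q.~Han and J.-X. Hong. \emph{Isometric Embedding of Riemannian Manifolds in Euclidean Spaces}. AMS, 2006.

\bibitem{Ha} W.~K. Hayman. \emph{Multivalent Functions}. 2nd ed., Cambridge University Press, 1994.

\bibitem{HKPS} B.~Hofmann, B.~Kaltenbacher, C.~P\"oschl, and O.~Scherzer. A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. \emph{Inverse Problems}, 23:987--1010, 2007.

\bibitem{Ja} J.~J\"a\"askel\"ainen. On reduced Beltrami equations and linear families of quasiregular mappings. arXiv:1009.2614.

\bibitem{KL} R.~V. Kohn and B.~D. Lowe. A variational method for parameter identification. \emph{RAIRO Mod\'el. Math. Anal. Num\'er.}, 22:119--158, 1988.

\bibitem{Me} N.~G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 17:189--206, 1963.

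\bibitem{OZ} H.~Owhadi and L.~Zhang. Metric-based upscaling. \emph{Comm. Pure Appl. Math.}, 60:675--723, 2007.

\bibitem{Ro} L.~Rondi. Continuity properties of Neumann-to-Dirichlet maps with respect to the H-convergence of the coefficient matrices. arXiv:1411.1978.

\bibitem{Sa} O.~Savin. A Liouville theorem for solutions to the linearized Monge--Amp\`ere equation. \emph{Discrete Contin. Dyn. Syst.}, 28:865--873, 2010.

\bibitem{Sp} S.~Spagnolo. Sulla convergenza di soluzioni di equazioni paraboliche ed ellittiche. \emph{Ann. Scuola Norm. Sup. Pisa}, 22:571--597, 1968.

\bibitem{Tu} P.~Tukia. The planar Sch\"onflies theorem for Lipschitz maps. \emph{Ann. Acad. Sci. Fenn. Ser. A I Math.}, 5:49--72, 1980.

\end{thebibliography}
\end{document}
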